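# No Fixed Semidefinite Relaxation Approximates the Minimal Algebraic Epipolar Cost Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential matrix of two calibrated views is commonly estimated by minimizing the sum of squared algebraic epipolar residuals. Semidefinite relaxations bound this minimum from below, and in experiments they are almost always exact. We prove that no relaxation whose feasible set is independent of the data, whatever its size, approximates the minimum within a constant factor. This holds for every number $n\ge6$ of correspondences, and for fundamental matrices when $n\ge8$. The failure occurs when the image points lie in a strip of length $h$ and aspect ratio $k$ around the epipoles. For almost all point configurations and camera orientations, each fixed relaxation does no better than an explicit linear least squares fit as $h,k\to0$, and this fit misses the true minimum by a fixed fraction. To recover a fixed part of the gap for all orientations and all small $h$, a relaxation needs matrix size $\Omega(k^{-1/2})$. For the moment hierarchy on these data we find the exact scale of the transition. Order $d\ge2$ asymptotically yields the linear fit if $d\max(h,k)\to0$, and the true minimum if $d\max(h,k)\to\infty$.

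## 1. Introduction

Since Longuet-Higgins (1981), the relative pose of two calibrated cameras has been computed from the essential matrix. With noisy correspondences, a standard estimate minimizes a quadratic cost on the manifold $\mathcal E$ of normalized essential matrices. Two families of methods concern us here. The first consists of Newton-type iterations on $\mathcal E$ (Ma et al., 2001; Helmke et al., 2007). Helmke et al. treat $\mathcal E$ as an orbit of $SO_3\times SO_3$ and compress the data into one $9\times9$ matrix. They identify global minimization as the main task, but their convergence theorem is local.

The second family addresses the global task. It uses the same $9\times9$ matrix as a linear objective on a fixed convex set, described by a linear matrix inequality. Briales et al. (2018) found such a relaxation to be exact in all their experiments and left a proof open. Smaller relaxations are due to Zhao (2022) and Garcia-Salguero et al. (2022), and Bugarin et al. (2015) report similar behavior for fundamental matrices. The published guarantees concern a neighborhood of nondegenerate noise-free data (Cifuentes et al., 2022; Zhao, 2022). It is natural to hope that a large enough relaxation is exact for all data, or at least always certifies a fixed fraction of the minimum.

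In this paper we show that even the weaker hope fails, for every relaxation with a data-independent feasible set and every $n\ge6$. In particular, the relaxation of Briales et al. is not always tight. The difficult data arise when a camera moves towards points that are seen in a short, thin strip, such as a piece of the horizon. After rescaling, the essential manifold then approaches a cubic hypersurface in an affine space of dimension six. We prove that, for almost every orientation of the cameras, a fixed relaxation cannot distinguish this hypersurface from the whole space. We also obtain a lower bound on the size of any relaxation that does better, and we determine the order at which the moment hierarchy starts to do better.

Section 2 formulates the problem. Section 3 describes the limiting geometry and cost function. The three main theorems are in Section 4. Section 5 deduces the inapproximability results and treats noisy scenes, and Section 6 concludes. The Appendix contains a comparison with earlier work and two deferred proofs.

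## 2. Problem Formulation

Let $\mathcal E$ be the set of real $3\times3$ matrices with singular values $1,1,0$. It is a compact analytic manifold of dimension five. The group $SO_3\times SO_3$ acts transitively on it by $E\mapsto UEV^\top$, and $(t,R)\mapsto[t]_\times R$ is a double covering $S^2\times SO_3\to\mathcal E$ (Helmke et al., 2007, Section 3.1). Norms are Euclidean or Frobenius norms, and $e_1,e_2,e_3$ is the standard basis.

Given correspondences $x_i,y_i\in\mathbb R^3$, $i=1,\dots,n$, the cost and its minimum are
$$f(E)=\sum_{i=1}^n(x_i^\top Ey_i)^2=\operatorname{vec}(E)^\top M\operatorname{vec}(E),\qquad f_*=\min_{\mathcal E}f .\tag{1}$$
The vectors are usually scaled to have third coordinate one or to have unit length. Both conventions are covered below.

**Definition 2.1.** A *semidefinite relaxation of size $N$* is a set
$$\mathcal C=\pi(\mathcal S),\qquad \mathcal S=\{s\in\mathbb R^m\mid L(s)\succeq0\},$$
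that contains $\operatorname{vec}(E)\operatorname{vec}(E)^\top$ for every $E\in\mathcal E$. Here $L$ and $\pi$ are affine maps into the symmetric matrices of size $N$ and $9$, respectively. The *value* of the relaxation is
$$f_{\mathcal C}=\inf_{X\in\mathcal C}\operatorname{tr}(MX)\le f_* .$$
We call $\mathcal C$ *standard* if every $X\in\mathcal C$ equals $\mathbb E[\operatorname{vec}(G)\operatorname{vec}(G)^\top]$ for a random $3\times3$ matrix $G$ with
$$\mathbb E\|G\|^2=2,\qquad \mathbb E\,GG^\top\preceq I,\qquad \mathbb E\,G^\top G\preceq I .\tag{2}$$

Any number of auxiliary variables and redundant constraints is allowed. The essential restriction is that the data enter only through the objective. Being standard amounts to $X\succeq0$ together with the conditions (2), which are linear in $X$.

**Example 2.1.** The relaxations of Briales et al. (2018), Zhao (2022) and Garcia-Salguero et al. (2022) start from a vector $z$ of polynomials in $(t,R)$. They replace $zz^\top$ by a positive semidefinite matrix subject to linear equations. All of them fit Definition 2.1.

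**Example 2.2.** The *moment relaxation of order $d$* (Lasserre, 2001) minimizes $\ell(f)$ over linear functionals $\ell$ on the polynomial functions on $\mathcal E$ of degree at most $2d$. The constraints are $\ell(1)=1$ and $\ell(p^2)\ge0$ for $\deg p\le d$. We write $f_d$ for its value.

Integration over $\mathcal E$ is strictly feasible. By duality, $f_d$ is therefore the largest $\gamma$ for which $f-\gamma$ is, on $\mathcal E$, a sum of squares of polynomials of degree at most $d$. Since $EE^\top$ and $E^\top E$ are orthogonal projections, every unit vector $u$ satisfies
$$1-\|E^\top u\|^2=\|(I-EE^\top)u\|^2,\qquad 1-\|Eu\|^2=\|(I-E^\top E)u\|^2 .\tag{3}$$
Hence the relaxation is standard for $d\ge2$.

## 3. A Scaling Limit of the Essential Manifold

### 3.1. Strip Data

A *configuration* consists of vectors $\xi_i=(u_i,v_i,1)^\top$ and $\eta_i=(u_i',v_i',1)^\top$ for $i=1,\dots,n$. Its cost on $\mathbb R^{3\times3}$ is
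$$g(F)=\sum_{i=1}^n(\xi_i^\top F\eta_i)^2 .$$
For $\varepsilon=\pm1$ put
$$E_\varepsilon=e_1e_2^\top+\varepsilon e_2e_1^\top\in\mathcal E,\qquad \mathcal W=\{F\mid F_{11}=F_{12}=F_{21}=0\},\qquad \mathcal L_\varepsilon=E_\varepsilon+\mathcal W .$$
The matrix $E_-$ describes a translation along the optical axis.

The configuration is *nondegenerate* if $g$ is positive definite on $\mathcal W$. Equivalently, the matrix with rows $(u_i,v_i,u_i',v_i',v_iv_i',1)$ has rank six. In that case we define, with $\mathcal L=\mathcal L_+\cup\mathcal L_-$,
$$\alpha=\min\{g(F)\mid F\in\mathcal L\},\qquad \beta=\min\{g(F)\mid F\in\mathcal L,\ \det F=0\}.\tag{4}$$
Thus $\alpha$ is found by solving two linear least squares problems.

**Lemma 3.1.** *Let $n\ge6$. Every configuration outside a proper algebraic subset of $\mathbb R^{4n}$ is nondegenerate and has $\alpha<\beta$. If $n=6$, it also has $\alpha=0$.*

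**Proof:** For a nondegenerate configuration, $g$ has a unique minimizer $F_\varepsilon$ on $\mathcal L_\varepsilon$, which depends rationally on the configuration. If $F_+$ and $F_-$ are both invertible, then $\alpha<\beta$. So it suffices to find, for each $\varepsilon$, one nondegenerate configuration with $\det F_\varepsilon\ne0$.

The functions $u,v,u',v',vv',1$ are linearly independent on the quadric $uv'+\varepsilon vu'+1=0$, as one sees by solving for $u$. Hence some $n$ points of this quadric form a nondegenerate configuration. For them $F_\varepsilon=E_\varepsilon+e_3e_3^\top$, which is invertible.

If $n=6$, nondegeneracy makes the six equations $\xi_i^\top F\eta_i=0$ solvable in $\mathcal L_\varepsilon$, so $\alpha=0$. □

Let $0<h,k\le1$ and $D=\operatorname{diag}(hk,h,1)$. The *strip data* of a configuration, with *orientation* $(U,V)\in SO_3\times SO_3$, are
$$x_i=UD(\xi_i+o(1)),\qquad y_i=VD(\eta_i+o(1)).\tag{5}$$
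For $U=V=I$, the image points lie in a strip with length of order $h$ and width of order $hk$.

The $o(1)$ terms are given vectors, possibly depending on $h,k,U,V$, that tend to zero in the limit being taken. They absorb the scaling to unit length. If $U_{33}V_{33}\neq0$, they also absorb the scaling to third coordinate one, up to a constant factor in $f$.

A bar will denote division by $h^4k^2$, as in $\bar f$, $\bar f_*$ and $\bar f_{\mathcal C}$. Then
$$\bar f(UEV^\top)=\tilde g(S(E)),\qquad S(E)=\frac{DED}{h^2k}=\begin{bmatrix}kE_{11}&E_{12}&E_{13}/h\\ E_{21}&E_{22}/k&E_{23}/(hk)\\ E_{31}/h&E_{32}/(hk)&E_{33}/(h^2k)\end{bmatrix},\tag{6}$$
where $\tilde g$ is a positive semidefinite quadratic form that converges to $g$. Unless stated otherwise, limits are taken as $h,k\to0$, with no relation between $h$ and $k$.

### 3.2. Parameterization

Let $R_{ij}(s)=\exp\bigl(s(e_ie_j^\top-e_je_i^\top)\bigr)$, and let $Q(a)=R_{31}(a_1)R_{32}(a_2)$ for $a\in\mathbb R^2$. For $\zeta=(a,\theta,b)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$ define
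$$\mu_\varepsilon(\zeta)=Q(a)R_{21}(\theta)E_\varepsilon Q(b)^\top\in\mathcal E,\qquad \nu_\varepsilon(\zeta)=\begin{bmatrix}I_2\\a^\top\end{bmatrix}\begin{bmatrix}0&1\\ \varepsilon&\theta\end{bmatrix}\begin{bmatrix}I_2&b\end{bmatrix}.$$
The middle factor of $\nu_\varepsilon$ has constant determinant $-\varepsilon$. Hence $\nu_\varepsilon$ is a bijection from $\mathbb R^5$ onto the singular matrices in $\mathcal L_\varepsilon$, and its inverse is polynomial.

**Lemma 3.2.** *Let $\Lambda=\operatorname{diag}(hk,h,k,hk,h)$. Then $S(\mu_\varepsilon(\Lambda\zeta))\to\nu_\varepsilon(\zeta)$ uniformly on bounded sets. Moreover, $\|S(\mu_\varepsilon(\Lambda\zeta))\|\le C(1+\|\zeta\|)^5$ on $\mathbb R^5$, with an absolute constant $C$.*

**Proof:** We have $S(E_\varepsilon)=E_\varepsilon$ and $S(AEB^\top)=(DAD^{-1})S(E)(DBD^{-1})^\top$. So it suffices to conjugate each of the five rotations by $D$.

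Each rotation has the form $R_{ij}(\lambda s)$, where $i>j$, $\lambda=D_{jj}/D_{ii}\to0$, and $s$ is a coordinate of $\zeta$. After conjugation, its $(i,j)$ entry is $\sin(\lambda s)/\lambda$ and its $(j,i)$ entry is $-\lambda\sin(\lambda s)$. The conjugate therefore tends to $I+se_ie_j^\top$ and has norm $O(1+|s|)$. Multiplying the factors gives both claims. □

### 3.3. Cost Function

We first determine the limit of the true minimum.

**Lemma 3.3.** *For strip data of a nondegenerate configuration, $\bar f_*\to\beta$.*

**Proof:** Lemma 3.2 gives $\limsup\bar f_*\le\beta$. Conversely, let $E$ minimize $\tilde g(S(E))$ on $\mathcal E$, and put $F=S(E)$. The entries $F_{11},F_{12},F_{21}$ lie in $[-1,1]$, and $\tilde g$ is eventually uniformly positive definite on $\mathcal W$. Hence $F$ stays bounded.

By (6), $E_{22}$ and the third row and column of $E$ tend to zero. The upper left $2\times2$ block of any limit point of $E$ is therefore orthogonal, with a zero in position $(2,2)$. So the limit point is one of the matrices $\pm E_\varepsilon$. It follows that every limit point of $F$ is a singular matrix in $\pm\mathcal L$, where $g\ge\beta$. □

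The next lemma says that sums of squares cannot make use of the equation $\det F=0$ in (4).

**Lemma 3.4.** *If $g\circ\nu_\varepsilon-\gamma$ is a sum of squares of polynomials, then $\gamma\le g(F)$ for every $F\in\mathcal L_\varepsilon$.*

**Proof:** Fix $F\in\mathcal L_\varepsilon$. Elimination with the pivots $F_{12}$ and $F_{21}$ gives
$$F=N_1(E_\varepsilon-\tau e_3e_3^\top)N_2^\top,$$
where $\tau\in\mathbb R$ and $N_1,N_2$ are lower triangular with unit diagonal. For $t\in\mathbb R^3$ and $w\in\mathbb R$ put
$$T(t,w)=N_1\begin{bmatrix}0&1&t_2\\ \varepsilon&t_3&0\\ \varepsilon t_1&0&-w\end{bmatrix}N_2^\top\in\mathcal L_\varepsilon .$$
Then $\det T=\varepsilon(w-t_1t_2t_3)$. The polynomial $p(t,w)=g(T(t,w))-\gamma$ has degree at most two. Since $\nu_\varepsilon^{-1}$ is polynomial, the hypothesis yields polynomials $q_j$ with
$$p(t,t_1t_2t_3)=\sum_jq_j(t)^2 .$$

In such an identity, the exponents of each $q_j$ lie in one half of the Newton polytope of the left side (Reznick, 1978). Here they lie in the convex hull of $0,e_1,e_2,e_3$ and $(1,1,1)$. These are vertices of the unit cube, so their hull contains no other lattice point. Thus $q_j(t)=\hat q_j(t,t_1t_2t_3)$ with $\hat q_j$ affine.

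The polynomial $p-\sum_j\hat q_j^2$ has degree at most two and is divisible by the cubic $w-t_1t_2t_3$. It is therefore zero, and $p\ge0$ on all of $\mathbb R^4$. In particular $g(F)-\gamma=p(0,\tau)\ge0$. □

## 4. The Relaxations

### 4.1. Analytic Certificates

Call a point of $\mathcal E$ *regular* for a relaxation if, on a neighborhood of it, there are a map $s$ into $\mathcal S$ and a real analytic matrix function $P$ with
$$\pi(s(E))=\operatorname{vec}(E)\operatorname{vec}(E)^\top,\qquad L(s(E))=P(E)P(E)^\top .$$
Call an orientation $(U,V)$ *regular* if $UE_+V^\top$ and $UE_-V^\top$ are regular points. In Examples 2.1 and 2.2 one can take for $P$ the vector of polynomials that defines the relaxation. For these relaxations every orientation is regular.

The following lemma is known in substance (Scheiderer, 2018; Fawzi, 2021).

**Lemma 4.1.** *For every relaxation, the regular points and the regular orientations form open sets of full measure. Whenever $f_{\mathcal C}$ is finite, there is an $N\times N$ matrix $Z\succeq0$ such that, near every regular point,*
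$$f(E)-f_{\mathcal C}=\|Z^{1/2}P(E)\|^2 .\tag{7}$$

**Proof:** By semialgebraic choice, $s$ can be chosen semialgebraic on $\mathcal E$. Then $P=L(s(\cdot))^{1/2}$ is semialgebraic, and hence analytic outside a closed subset of lower dimension (Bochnak et al., 1998). The statement on orientations follows from transitivity of the group action.

Let $s_0$ lie in the relative interior of $\mathcal S$. Then $\ker L(s_0)\subseteq\ker L(s)$ for all $s$ in the affine hull of $\mathcal S$. Restrict $s$ to this hull and compress $L$ to the range of $L(s_0)$. The resulting program is strictly feasible, so its dual optimum is attained and there is no duality gap. This gives $Z\succeq0$ with
$$\operatorname{tr}(M\pi(s))-f_{\mathcal C}=\operatorname{tr}(ZL(s))\quad\text{on }\mathcal S .$$
Substituting $s=s(E)$ gives (7). □

The functions squared in (7) belong to a finite-dimensional space that does not depend on the data. Under rescaling such functions become polynomials. See Appendix A.2 for the proof.

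**Lemma 4.2.** *Let $\mathcal U$ be a finite-dimensional space of real analytic functions near $0\in\mathbb R^r$. Let $p_j\in\mathcal U$, and let $\Lambda_j\to0$ be positive diagonal matrices. If the functions $p_j\circ\Lambda_j$ are uniformly bounded on $[-1,1]^r$, then a subsequence converges to a polynomial, both uniformly on this cube and in each Taylor coefficient.*

### 4.2. Collapse to the Linear Fit

**Lemma 4.3.** *For strip data of a nondegenerate configuration, standard relaxations satisfy $\liminf\bar f_{\mathcal C}\ge\alpha$. This holds even if the relaxation varies with $h$ and $k$.*

**Proof:** The conditions (2) are invariant under rotations. So consider random matrices $G$ that satisfy (2) and for which $\mathbb E\,\tilde g(S(G))$ stays bounded. As in Lemma 3.3, $\mathbb E\|S(G)\|^2$ stays bounded. We may therefore replace $\tilde g$ by $g$, and $\mathbb EG_{ij}^2\to0$ whenever $i+j\ge4$. Now (2) gives
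$$\mathbb E(G_{11}^2+G_{12}^2+G_{21}^2)\to2,\qquad\mathbb E(G_{11}^2+G_{12}^2)\le1,\qquad\mathbb E(G_{11}^2+G_{21}^2)\le1 .$$
Hence $\mathbb EG_{11}^2\to0$, while $\mathbb EG_{12}^2\to1$ and $\mathbb EG_{21}^2\to1$.

Let $g_0(F_{11},F_{12},F_{21})$ be the minimum of $g$ on $F+\mathcal W$. This is a quadratic form. Along a subsequence, $\mathbb EG_{12}G_{21}\to\varrho\in[-1,1]$, and then
$$\mathbb E\,g(S(G))\ge\mathbb E\,g_0(kG_{11},G_{12},G_{21})\to\tfrac{1+\varrho}2g_0(0,1,1)+\tfrac{1-\varrho}2g_0(0,1,-1)\ge\alpha .\qquad\square$$

We can now prove the first main result.

**Theorem 4.1.** *Fix a semidefinite relaxation, a regular orientation and a nondegenerate configuration. As $h,k\to0$, the strip data satisfy*
$$\bar f_*\to\beta,\qquad\limsup\bar f_{\mathcal C}\le\alpha .$$
*If the relaxation is standard, then $\bar f_{\mathcal C}\to\alpha$.*

**Proof:** By Lemmas 3.3 and 4.3, only the upper bound remains. Take a sequence along which $\bar f_{\mathcal C}$ tends to its upper limit $\gamma\le\beta$. We may assume that $\gamma$ is finite.

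Fix $\varepsilon$, and use (7) near $UE_\varepsilon V^\top$ to define
$$q(\zeta)=\frac1{h^2k}Z^{1/2}P\bigl(U\mu_\varepsilon(\Lambda\zeta)V^\top\bigr).$$
By (6) and Lemma 3.2, $\|q\|^2\to g\circ\nu_\varepsilon-\gamma$ uniformly on $[-1,1]^5$. In particular, the finitely many entries of $q$ are bounded there. By Lemma 4.2 they converge to polynomials along a subsequence.

Thus $g\circ\nu_\varepsilon-\gamma$ is a sum of squares of polynomials. Lemma 3.4, applied for both signs, gives $\gamma\le\alpha$. □

All standard relaxations therefore have the same limit. Adding finitely many semidefinite constraints to (2) gains nothing at this scale.

### 4.3. A Lower Bound on the Size

We next ask how thin the strip must be to defeat a relaxation of given size. Here $k$ is fixed and only $h$ tends to zero.

**Theorem 4.2.** *For every nondegenerate configuration there are constants $C,k_0>0$ with the following property. For each relaxation of size $N$ and each $k\le k_0$, there is an orientation for which*
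$$\limsup_{h\to0}\bar f_{\mathcal C}\le\alpha+CN\sqrt k .$$

**Proof:** We rotate one image through about $1/k$ angles. The corresponding certificates yield a matrix of Lagrange multipliers. We show that this matrix has small rank and is concentrated near its diagonal, which forces a diagonal entry to be small. Constants $C$ depend only on the configuration.

*Step 1: the angles.* Let $F^\circ\in\mathcal L_\varepsilon$ attain $\alpha$. For small $k$ put $\psi_0=\arcsin(kF^\circ_{22})$ and $J=\lceil1/k\rceil$, and let
$$\theta_j=\psi_0+\pi j/J,\qquad\phi_l=\pi l/J,\qquad j,l=1,\dots,J .$$
By Lemma 4.1 we can choose $(U,V)$ so that all the points $UR_{21}(\theta_j)E_\varepsilon V^\top$ are regular. Let $\gamma_l$ be the upper limit of $\bar f_{\mathcal C}$ as $h\to0$ for the orientation $(UR_{21}(\phi_l),V)$. It is not $+\infty$, since $\bar f_{\mathcal C}\le\tilde g(E_\varepsilon)$. We may assume that it is finite.

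Let $A_\theta$ be the upper left $2\times2$ block of $R_{21}(\theta)E_\varepsilon$. It is orthogonal. For given $j,l$, write $A=A_{\theta_j}$, $\psi=\theta_j-\phi_l$ and $K=\operatorname{diag}(k,1,1)$, and put
$$\Xi(a,b,w)=\frac1kKR_{21}(\phi_l)^\top\begin{bmatrix}A&Ab\\a^\top A&w\end{bmatrix}K .$$
This affine map parameterizes all $3\times3$ matrices with upper left block
$$B_\psi=\begin{bmatrix}-\varepsilon k\sin\psi&\cos\psi\\ \varepsilon\cos\psi&k^{-1}\sin\psi\end{bmatrix}.$$
Its determinant is $-\varepsilon k^{-1}(w-a^\top Ab)$. For the $l$-th orientation, the computation of Lemma 3.2 with $\operatorname{diag}(h,h,1)$ in place of $D$ gives
$$\bar f\bigl(U\mu_\varepsilon(ha,\theta_j,hb)V^\top\bigr)\to g\bigl(\Xi(a,b,a^\top Ab)\bigr)$$
as $h\to0$, uniformly on bounded sets.

*Step 2: the multipliers.* Fix $l$ and a sequence $h\to0$ that realizes $\gamma_l$. Let $Z_h$ be the matrices from Lemma 4.1, and write $P_j(a,b)=P(U\mu_\varepsilon(a,\theta_j,b)V^\top)$. By Lemma 4.2 there is a subsequence along which, for every $j$,
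$$\frac1{h^2k}Z_h^{1/2}P_j(ha,hb)\to q(a,b),\qquad\|q\|^2=g\bigl(\Xi(a,b,a^\top Ab)\bigr)-\gamma_l ,\tag{8}$$
where $q$ is a polynomial map depending on $j$ and $l$.

The right side has degree at most four, and its quartic part is a multiple of $(a^\top Ab)^2$. Thus $q$ has degree at most two, and its quadratic part vanishes wherever $a^\top Ab=0$. A quadratic form with this property is a multiple of $a^\top Ab$. Indeed, it vanishes for $a=0$ and for $b=0$, so it is bilinear, and it vanishes whenever $a\perp Ab$. Consequently
$$q(a,b)=\hat q(a,b,a^\top Ab),\qquad\hat q(a,b,w)=q_0+q_1(a,b)+wq_2,$$
with $q_0,q_2$ constant and $q_1$ linear.

The polynomial $\|\hat q\|^2-g(\Xi)+\gamma_l$ has degree at most two and vanishes for $w=a^\top Ab$. Hence there is a real number $m_{jl}$ with
$$\|\hat q\|^2=g(\Xi)-\gamma_l+m_{jl}\det\Xi .\tag{9}$$
In particular,
$$g(F)-\gamma_l+m_{jl}\det F\ge0\quad\text{whenever $F$ has upper left block }B_{\theta_j-\phi_l}.\tag{10}$$

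*Step 3: the rank.* Compare the coefficients of the monomial $w$ in (9). This shows that $-\varepsilon m_{jl}/k$ equals $2\langle q_0,q_2\rangle$ plus a fixed linear combination of $\cos(\theta_j-\phi_l)$ and $\sin(\theta_j-\phi_l)$. The trigonometric terms form a matrix of rank at most two.

Put $P_j'=\frac12\sum_{r,s}A_{rs}\,\partial_{a_r}\partial_{b_s}P_j(0)$. Since $\|A\|^2=2$, convergence of the Taylor coefficients in (8) gives
$$\langle q_0,q_2\rangle=\lim\frac1{h^2k^2}\operatorname{tr}\bigl(P_j(0)^\top Z_hP_j'\bigr).$$
For each $l$, the vector of these numbers therefore lies in the image of the linear map
$$Z\mapsto\bigl(\operatorname{tr}(P_j(0)^\top ZP_j')\bigr)_{j=1}^J .$$
This map does not depend on $l$. Hence the matrix $m=(m_{jl})$ has rank at most $N(N+1)/2+2\le3N^2$.

*Step 4: the entries.* In (10), let $F_{33}=0$, and let the remaining entries of the third column and third row be $\lambda c$ and $\lambda c'$, where $c,c'\in\mathbb R^2$ are unit vectors. Then $\det F=-\lambda^2c'^\top\operatorname{adj}(B_\psi)c$. Letting $\lambda\to\infty$ gives $|m_{jl}|\,\|B_\psi\|\le C$, so that
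$$m_{jl}^2\le\frac C{1+k^{-2}\sin^2(\theta_j-\phi_l)} .$$
The angles are equally spaced modulo $\pi$, with spacing at least $\pi k/2$. Each column of $m$ thus has bounded norm, and $\|m\|^2\le CJ$. The sum of the absolute diagonal entries of a matrix is at most the sum of its singular values. Therefore
$$\sum_l|m_{ll}|\le\sqrt{\operatorname{rank}m}\;\|m\|\le CN\sqrt J .$$
So $|m_{ll}|\le CN\sqrt k$ for some $l$.

Finally, $B_{\psi_0}$ differs from the upper left block of $F^\circ$ by $O(k^2)$. Apply (10) with $j=l$ to the matrix obtained from $F^\circ$ by replacing that block with $B_{\psi_0}$. This gives $\gamma_l\le\alpha+Ck^2+C|m_{ll}|$, and the theorem follows. □

Suppose that $c\beta>\alpha$ and that $k$ is small. By Theorem 4.2 and Lemma 3.3, a relaxation that satisfies $f_{\mathcal C}\ge cf_*$ for all orientations and all small $h$ must have size $N=\Omega(k^{-1/2})$.

### 4.4. The Critical Order of the Moment Hierarchy

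For the moment hierarchy we obtain matching bounds in both directions.

**Theorem 4.3.** *Fix a nondegenerate configuration and any orientation. Let $h,k\to0$, put $\delta=\max(h,k)$, and let the order $d\ge2$ depend on $h$ and $k$.*

*(i) If $d\delta\to0$, then $\bar f_d\to\alpha$.*

*(ii) If $d\delta\to\infty$, then $\bar f_d\to\beta$.*

**Proof:** Part (ii) is proved in Appendix A.3 by constructing a certificate. In part (i), Lemma 4.3 gives the lower bound. For the upper bound, pass to a sequence along which $\bar f_d\to\gamma$. By Example 2.2,
$$\tilde g\bigl(S(\mu_\varepsilon(\Lambda\zeta))\bigr)-\bar f_d=\|q(\zeta)\|^2,$$
where the entries of $q$ are polynomials of degree at most $d$ in $\mu_\varepsilon(\Lambda\zeta)$. Thus $q$ is a vector-valued trigonometric polynomial with frequencies in $[-\omega,\omega]^5$, where $\omega=d\delta\to0$. Lemma 3.2 gives $\|q(\zeta)\|\le C(1+\|\zeta\|)^5$.

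Choose a Schwartz function $\chi$ on $\mathbb R^5$ whose Fourier transform equals one on $[-1,1]^5$. Convolution with $\omega^5\chi(\omega\,\cdot)$ leaves $q$ unchanged. So for any partial derivative $\partial$ of order six,
$$\partial q(\zeta)=\omega^6\int q(\zeta-\zeta'/\omega)\,\partial\chi(\zeta')\,d\zeta' .$$
On the unit cube, the growth bound makes the norm of this expression $O(\omega)$, regardless of the number of entries of $q$.

Hence $q$ is within $O(\omega)$ of its Taylor polynomial $q_5$ of degree five, and $\|q_5\|^2\to g\circ\nu_\varepsilon-\gamma$ on the cube. Sums of squares of polynomials of degree at most five form a closed cone. Lemma 3.4, applied for both signs, now gives $\gamma\le\alpha$. □

## 5. Consequences

### 5.1. Essential Matrices

**Corollary 5.1.** *For every semidefinite relaxation, every $n\ge6$ and every $c>0$, there is a nonempty open set of $n$-point data on which $f_*>0$ and $f_{\mathcal C}<cf_*$.*

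**Proof:** Lemma 3.1 provides a six-point configuration with $\alpha=0<\beta$. Repeating one correspondence gives such a configuration for any $n\ge6$. Choose a regular orientation with $U_{33}V_{33}\ne0$. By Theorem 4.1, both inequalities hold for small $h$ and $k$.

They persist under small perturbations of the data. Indeed, $f_*$ is continuous in $M$, and $f_{\mathcal C}$ is upper semicontinuous because it is an infimum of linear functions. □

**Example 5.1.** Take the four pairs of image points
$$(0,\ sh)\leftrightarrow(shk,\ s'h),\qquad s,s'=\pm1,$$
together with the four pairs obtained by exchanging the two images. Then
$$\tfrac14g(F)=(F_{21}+F_{33})^2+(F_{12}+F_{33})^2+2F_{22}^2+F_{23}^2+F_{32}^2+(F_{23}+F_{31})^2+(F_{32}+F_{13})^2 .$$
The configuration is nondegenerate, and the only zero of $g$ in $\mathcal L$ is the invertible matrix $E_+-e_3e_3^\top$. So $\alpha=0<\beta$. On these data $f_{\mathcal C}/f_*\to0$ as $h,k\to0$, for each relaxation in Example 2.1 and each fixed order of the moment hierarchy.

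### 5.2. Scenes with Small Noise

The failure does not require mismatched points. Let the second camera be displaced from the first by $e_3$, and consider scene points $(hkX_i,hY_i,Z_i)$ with $Z_i>1$. Project them to the two image planes orthogonal to $e_3$. Add independent centered Gaussian noise of standard deviation $\sigma hk$ to every image coordinate, and rotate the two camera frames by $(U,V)$. For small $\sigma$, the noise is small even compared with the width of the strip.

**Corollary 5.2.** *Fix a relaxation, a regular orientation, $n\ge6$ and any $\sigma>0$. For almost every choice of the $(X_i,Y_i,Z_i)$, the probability that $f_{\mathcal C}=f_*$ tends to zero as $h,k\to0$. If $n=6$, then for every $c>0$ the probability that $f_{\mathcal C}\ge cf_*$ tends to zero.*

**Proof:** Write the noise as $\sigma hk$ times fixed standard normal variables. The data then have the form (5), with
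$$v_i=\frac{Y_i}{Z_i},\qquad v_i'=\frac{Y_i}{Z_i-1},$$
and with independent Gaussian $u_i,u_i'$ of variance $\sigma^2$. The map $(Y_i,Z_i)\mapsto(v_i,v_i')$ is a local diffeomorphism for $Y_i\ne0$. So for almost every scene, the configuration almost surely avoids the exceptional set of Lemma 3.1. Theorem 4.1 and dominated convergence give both claims. □

This is consistent with the local stability results cited in the Introduction. They fix the scene and then let the noise tend to zero.

### 5.3. Fundamental Matrices

For uncalibrated cameras, replace $\mathcal E$ in (1) and in Definition 2.1 by
$$\mathcal F=\{F\mid\det F=0,\ \|F\|=1\}.$$

**Theorem 5.1.** *For every semidefinite relaxation of $\mathcal F$, every $n\ge8$ and every $c>0$, there is a nonempty open set of $n$-point data on which $f_*>0$ and $f_{\mathcal C}<cf_*$.*

**Proof:** The proof of Lemma 4.1 applies to the manifold of rank two matrices in $\mathcal F$. Hence there are $U,V\in GL_3$ such that $UE_-V^\top$ is a regular point of $\mathcal F$. After a small perturbation and rescaling, the images of $e_1$, $e_1+e_2$ and $e_3$ under $U$ and $V$ have nonzero third coordinates.

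Take $n-2$ correspondences of the form (5), from a configuration with $\alpha=0<\beta$. Add the two correspondences $(Ue_1,Ve_1)$ and $(U(e_1+e_2),V(e_1+e_2))$. After normalizing the image vectors we have, up to a constant factor,
$$f(UGV^\top)=h^4k^2\,\tilde g(S(G))+\omega_1G_{11}^2+\omega_2(G_{11}+G_{12}+G_{21}+G_{22})^2,$$
with constants $\omega_1,\omega_2>0$. The last two terms vanish on the matrices
$$G(a,\theta,b)=\begin{bmatrix}I_2\\a^\top\end{bmatrix}\begin{bmatrix}0&1\\-1-\theta&\theta\end{bmatrix}\begin{bmatrix}I_2&b\end{bmatrix}.$$
Moreover $G(0)=E_-$ and $S(G(\Lambda\zeta))\to\nu_-(\zeta)$. The proof of Theorem 4.1, with the analytic map $G/\|UGV^\top\|$ in place of $\mu_-$, gives
$$\limsup\bar f_{\mathcal C}\le\min_{\mathcal L_-}g .$$
This minimum is zero if we use six correspondences with repetitions, as in Corollary 5.1.

The same matrices show that $\bar f_*$ is bounded. If $UGV^\top$ is a minimizer, then $S(G)$ is bounded as in Lemma 3.3. The two extra terms force $G_{11}\to0$ and $G_{12}+G_{21}\to0$. So every limit point of $G$ is $\pm E_-$, and every limit point of $S(G)$ is a singular matrix in $\pm\mathcal L_-$. Thus $\liminf\bar f_*\ge\beta>0$. Openness follows as in Corollary 5.1. □

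## 6. Conclusions

Compressing the data into a $9\times9$ matrix turns essential matrix estimation into linear optimization over one fixed convex set. We have shown that no fixed semidefinite relaxation of this set has bounded relative error. The contributions are:

- A constant approximation factor is impossible for $n\ge6$ correspondences, and for $n\ge8$ in the uncalibrated case.
- On generic strip data with a regular orientation, every fixed standard relaxation has the same limit, the value of a linear least squares fit.
- Recovering a fixed part of the resulting gap, for all orientations and arbitrarily short strips, requires size $\Omega(k^{-1/2})$.
- On these data the moment hierarchy passes from the linear fit to the true minimum at orders of magnitude $1/\max(h,k)$.

The results concern the optimal value of the algebraic cost, and hence the ability to certify an estimate. They do not bound the error of a pose obtained by rounding, and they do not cover programs whose constraints depend on the data. The absolute gap is only of order $h^4k^2$, which may explain why it is hard to observe numerically. We do not know whether the exponent in Theorem 4.2 is optimal. Theorem 4.3(ii) gives asymptotic equality of values and does not assert exactness at a finite order.

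## Appendix

### A.1. Comparison with Earlier Work

Scheiderer (2018) constructed the first convex semialgebraic sets with no semidefinite representation. Fawzi (2021) recast the argument in terms of generic smoothness of semialgebraic functions, using the factorization theorem of Gouveia et al. (2013). Bodirsky et al. (2022) obtained further examples by scaling variables independently. Lemma 4.1, and the idea of rescaling a certificate until it becomes polynomial, come from this line of work.

Those results exclude exact representations. To exclude every constant factor, one needs a least squares cost, realized by image data, whose entire positive minimum is lost in the relaxation. Section 3 provides such costs. The homogeneous space structure used by Helmke et al. (2007) supplies the parameterization and lets us move the construction to a regular point.

Brynte et al. (2022) used the theorem of Blekherman et al. (2016) to find non-tight instances of the usual relaxation for registration and hand-eye calibration. They treat a specific relaxation, whereas Theorems 4.1 and 4.2 treat all of them.

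The monomial argument in Lemma 3.4 is of the classical kind used by Choi and Lam (1977) and Reznick (1978). The inequality between rank, trace and Frobenius norm in Theorem 4.2 is a standard tool (Alon, 2009). Stengle (1996) used approximation theory to bound the degrees of positivity certificates.

### A.2. Proof of Lemma 4.2

For a multi-index $\mathbf a$, let $c_{\mathbf a}\in\mathcal U^*$ be the functional that takes the Taylor coefficient of $\zeta^{\mathbf a}$. By analyticity, $\|c_{\mathbf a}\|\le C\varrho^{|\mathbf a|}$ for some $C$ and $\varrho$.

Consider the submodule of $\mathcal U^*\otimes\mathbb R[\zeta]$ generated by the elements $c_{\mathbf a}\zeta^{\mathbf a}$. By Hilbert's basis theorem it is generated by those with $|\mathbf a|\le m$, for some $m$. Comparing coefficients shows that each $c_{\mathbf a}$ is a linear combination of the $c_{\mathbf b}$ with $\mathbf b\le\mathbf a$ and $|\mathbf b|\le m$. Only finitely many such spanning sets occur, so
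$$|c_{\mathbf a}(p)|\le C'\varrho^{|\mathbf a|}\max\{|c_{\mathbf b}(p)|:\mathbf b\le\mathbf a,\ |\mathbf b|\le m\}\qquad(p\in\mathcal U).$$

Let $\delta_j$ be the largest entry of $\Lambda_j$. Let $H_j$ be the largest absolute Taylor coefficient of $p_j\circ\Lambda_j$ of degree at most $m$. A coefficient of degree $l>m$ is then bounded by $C'\varrho^l\delta_j^{l-m}H_j$. So the terms of degree greater than $m$ contribute $O(\delta_jH_j)$ on the cube.

By equivalence of norms, the terms of degree at most $m$ have supremum at least $cH_j$ on the cube, with $c>0$ independent of $j$. Since $p_j\circ\Lambda_j$ is bounded, $H_j$ is bounded and the higher terms tend to zero. A subsequence of the finitely many remaining coefficients converges. □

### A.3. Proof of Theorem 4.3(ii)

We use three known facts.

- **S-lemma** (Pólik and Terlaky, 2007). Let $p,q$ be polynomials of degree at most two, with $q$ negative somewhere. If $p\ge0$ wherever $q\le0$, then $p+\lambda q\ge0$ everywhere for some $\lambda\ge0$.
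- **Jackson kernel** (DeVore and Lorentz, 1993, Chapter 7). There is an even trigonometric polynomial $J_d\ge0$ of degree at most $d$ with $\int_{-\pi}^\pi J_d=1$ and $\int_{-\pi}^\pi|t|J_d(t)\,dt\le C/d$.
- **Matrix Markov–Lukács theorem** (Dette and Studden, 2002). A symmetric matrix polynomial in $s$ of degree at most $2r$ that is positive semidefinite on $[-1,1]$ equals $W_0^\top W_0+(1-s^2)W_1^\top W_1$, for matrix polynomials with $\deg W_0\le r$ and $\deg W_1\le r-1$.

Rotations preserve degrees, so let $U=V=I$. Fix $\gamma<\beta$. We show that eventually $\tilde g(S(E))-\gamma$ is, on $\mathcal E$, a sum of squares of polynomials of degree at most $d$. Together with Lemma 3.3, this proves the claim.

Put $F=S(E)$ and $c=(c_0,c_1,c_2)=(E_{11},E_{12},E_{21})$. Let $z\in\mathbb R^6$ collect the entries $F_{ij}$ with $i+j\ge4$, and let $\rho=1+\|z\|^2$. Passing to subsequences, we may assume that always $\delta=k$ or always $\delta=h$. Let $\theta=F_{22}$ in the first case and $\theta=F_{13}$ in the second, and write $z=(\theta,z')$. In both cases $\delta\theta$ is an entry of $E$.

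For now we treat $c$ and $z$ as independent variables. The only term of $\det F$ that is cubic in $z$ is $-F_{13}F_{22}F_{31}$, and it contains $\theta$. Thus $\det F$ has degree at most two in $z'$, and
$$|\det F|\le C(1+|\theta|)\rho\qquad\text{for }c\in[-1,1]^3 .\tag{11}$$

*Step 1: a multiplier with compact support.* In this step let $F_{11}=0$ and $|c_1|,|c_2|\le1$. Since $g$ is positive definite on $\mathcal W$ and $\gamma<\beta$, there are $\kappa,r_0>0$ such that
$$G=g(F)-\gamma-4\kappa\rho$$
has the following properties:

- it is convex in $z$;
- it is nonnegative when $\|z\|\ge r_0$;
- it is nonnegative when $|c_1|=|c_2|=1$ and $\det F=0$.

For each $(c_1,c_2,\theta)$ there are $\lambda\ge0$ and $m\in\mathbb R$ with
$$G+\lambda(2-c_1^2-c_2^2)+m\det F\ge0\qquad\text{for all }z' .\tag{12}$$
If $(c_1,c_2)$ is not a corner of the square, take $m=0$ and $\lambda$ large. At a corner, $\det F$ has no zero on the convex set $\{z'\mid G<0\}$, so it has constant sign there. It takes both signs on $\mathbb R^5$, because the coefficient of $F_{33}$ is $\pm1$. The S-lemma, applied to $\pm\det F$, gives $m$.

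The left side of (12) is quadratic in $z'$, with coefficients continuous in $(c_1,c_2,\theta)$. So the same $\lambda$ and $m$ give the lower bound $-\kappa\rho$ at nearby parameters. For $|\theta|>r_0$ we can take $\lambda=m=0$.

Choose a finite cover of $[-1,1]^2\times[-r_0,r_0]$, take the largest $\lambda$, and combine the values of $m$ by a smooth partition of unity. Then replace $m$ by its Bernstein polynomial in $(c_1,c_2)$, of degree so high that this costs at most another $\kappa\rho$. We obtain
$$g(F)-\gamma+\lambda(2-c_1^2-c_2^2)+m(c_1,c_2,\theta)\det F\ge2\kappa\rho .\tag{13}$$
Here $m$ is a polynomial in $c_1,c_2$ whose coefficients are smooth, compactly supported functions of $\theta$. Neither $\lambda$ nor $m$ depends on $h$, $k$ or $d$.

*Step 2: a polynomial multiplier.* Let $\varphi$ be one of these coefficients. It is Lipschitz and has compact support, so
$$(1+|\theta|)\,|\varphi(\theta')-\varphi(\theta)|\le C|\theta'-\theta|\qquad\text{for all }\theta,\theta' .$$
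Convolving $t\mapsto\varphi(\delta^{-1}\cos t)$ with $J_d$ therefore produces a polynomial $\varphi_d$ of degree at most $d$ with
$$(1+|\theta|)\,|\varphi_d(\theta)-\varphi(\theta)|\le\frac C{d\delta}\qquad\text{for }|\theta|\le1/\delta .\tag{14}$$
Let $m_d$ be obtained from $m$ by these replacements.

Now restore $F_{11}=kc_0$. Put $\Delta=\sum_{i+j\ge4}E_{ij}^2$, which by (6) is a quadratic form in $z$ bounded by $\delta^2\rho$. Define
$$\Psi=\tilde g(F)-\gamma+\lambda(2-c_1^2-c_2^2-2\Delta)+m_d\det F .$$
By (11), (14) and $d\delta\to\infty$, this differs from the left side of (13) by $o(1)\rho$. Hence eventually
$$\Psi\ge\kappa\rho\qquad\text{for }c\in[-1,1]^3,\ |\theta|\le1/\delta,\ z'\in\mathbb R^5 .\tag{15}$$

On $\mathcal E$ we have $\det F=0$ and $\|c\|^2+\Delta=2$. These relations give
$$\tilde g(F)-\gamma=\Psi+\lambda\bigl[(1-\|E^\top e_1\|^2)+(1-\|Ee_1\|^2)+E_{13}^2+E_{31}^2\bigr].$$
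By (3), the bracket is a sum of squares of polynomials of degree at most two. It remains to treat $\Psi$.

*Step 3: the sum of squares.* As a polynomial in $c$, $\Psi$ has bounded degree. By (11) and (14), its coefficients are bounded by $C\rho$ for $|\theta|\le1/\delta$. Expand it in the tensor Bernstein basis of degree $l$ on $[-1,1]^3$:
$$\Psi=\sum_j\Psi_j(z)\,b_j(c).$$
The Bernstein coefficients of a fixed monomial differ from its values at the grid nodes by $O(1/l)$. By (15) there is thus an $l$, independent of $h$, $k$ and $d$, for which every $\Psi_j$ is nonnegative when $|\theta|\le1/\delta$.

Each $\Psi_j$ is a quadratic form in $(1,z')$. Its matrix is a polynomial in $s=\delta\theta$ of degree at most $d+1$, and it is positive semidefinite on $[-1,1]$. The matrix Markov–Lukács theorem gives
$$\Psi_j=\sigma_0+(1-s^2)\sigma_1,$$
where $\sigma_0,\sigma_1$ are sums of squares of polynomials in $E$ of degree at most $d/2+2$.

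Finally, each $b_j$ is a positive multiple of a product of $3l$ factors $1\pm c_i$. For any entry $e$ of $E$, (3) shows that $1-e^2$ is, on $\mathcal E$, a sum of squares of polynomials of degree at most two. So is
$$1\pm e=\tfrac12(1\pm e)^2+\tfrac12(1-e^2).$$
Hence $\Psi$ is, on $\mathcal E$, a sum of squares of polynomials of degree at most $d/2+O(1)$. Since $d\to\infty$, this is eventually at most $d$. □
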